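# The Price of Sharding in Byzantine-tolerant SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter server is usually split over several machines, each of which sees only some coordinates of every gradient. Coordinate-wise aggregation rules need no communication between these machines, but their error grows with the dimension. Rules with dimension-free error look at whole gradients. We determine the trade-off between the two.

Suppose that there are $m$ servers, the gradient noise has effective dimension $r$, and each server may exchange $B$ bits in $R$ rounds. Then the best squared error exceeds that of a single server by the factor
$$\min\{m,\ 1+r/B+(r^2/B)^{1/R}\}^{\Theta(1)},$$
up to logarithmic factors in $B$. We find the exact order with no communication, with logarithmically many rounds, and, for a constant fraction of faults, with one round. In particular, dimension-free aggregation over many servers needs either nearly $r^2$ bits or $\Omega(\log r)$ rounds, and both options are attainable. The lower bounds allow arbitrary messages and unlimited computation.

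## 1 Introduction

In the parameter server architecture, workers compute stochastic gradients and servers aggregate them. A Byzantine worker may report any vector, so the servers need a robust replacement for the average. In large systems the coordinates are divided into *shards*, one per server, and no server sees a whole gradient.

Xie, Koyejo and Gupta (2018) pointed out that this matters for the choice of rule. Their marginal median and mean around median run separately on each shard, whereas Krum (Blanchard et al., 2017) and the geometric median make the servers talk to each other.

Later work gave a strong reason to let them talk. Filtering has a Byzantine error that does not depend on the dimension (Diakonikolas et al., 2016; Steinhardt et al., 2018; Su and Xu, 2019), because it detects correlations between coordinates. If it is run on each block of coordinates separately, an attacker can make the errors of the blocks add up (Choudhary et al., 2024).

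We ask how much the servers must communicate to be as robust as one server that sees everything. Our contributions are as follows.

- We characterize the optimal error for every budget of bits and rounds, up to a constant factor in the exponent and logarithmic factors in the bit budget (Theorem 1).
- We prove lower bounds against all protocols (Theorems 2 and 3). The main tool is an information inequality that limits how fast the servers can learn which reports are forged. The bounds persist over exponentially many SGD iterations.
- We give polynomial-time rules for the upper bounds (Theorems 4–6). The last one filters inside a running power iteration. It reaches dimension-free error with $O(\log r)$ all-reduce steps and $\tilde O(r)$ bits per server, however many workers and coordinates there are.

## 2 Model

There are $n$ workers. Their correct gradients $v_1,\dots,v_n\in\mathbb R^d$ are i.i.d., with mean $g$ and covariance $\Sigma$ satisfying
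$$\|\Sigma\|\le\sigma^2,\qquad \operatorname{tr}\Sigma\le r\sigma^2. \tag{1}$$
An attacker sees them and replaces at most $q$ of them by arbitrary vectors. This is the classic Byzantine model, and the faulty workers may change between iterations.

Put $\epsilon=q/n$. We assume that $r$ is an integer with $1\le r\le q\le n/3$. In this regime the sampling error $r\sigma^2/n$ is at most the unavoidable Byzantine error $\epsilon\sigma^2$.

The coordinates are partitioned among $m\ge2$ servers. Server $j$ receives shard $j$ of every reported vector and must output shard $j$ of an estimate $\hat g$. For the lower bounds we assume that every shard has at least $r$ coordinates; Section 5 treats narrower shards.

In a *round*, every server sends a message to a coordinator, which then replies to every server. The coordinator has no input. It can simulate point-to-point messages as well as all-reduce. A *$(B,R)$-protocol* uses at most $R$ rounds and, on every input, at most $B$ bits in total on each link. Messages are prefix-free. The protocol knows $n,q,r,\sigma$ and may use shared randomness drawn after the attack.

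Throughout, $c$ and $C$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and $\tilde B=B/\log^4(mr)$.

## 3 Byzantine Resilience with Multiple Servers

**Definition 1.** A protocol has *overhead* $\kappa$ if $\mathbb E\|\hat g-g\|^2\le\kappa\,\epsilon\sigma^2$ for every distribution satisfying (1) and every attack. We write $\kappa(B,R)$ for the infimum of the overheads of $(B,R)$-protocols.

A single server can achieve constant overhead, so $\kappa(B,R)$ measures the cost of sharding. Write $\kappa\approx f(B)$ if $cf(B)\le\kappa\le Cf(\tilde B)$.

**Theorem 1.** *Let $\Phi(B,R)=\min\{m,\,1+r/B+(r^2/B)^{1/R}\}$. For all integers $B,R\ge1$,*
$$c\,\Phi(B,R)^{1/6}\le\kappa(B,R)\le C\,\Phi(\tilde B,R)^{54}.$$
*Moreover:*

1. *Without communication, the optimal overhead is $\Theta(\min\{m,r\})$.*
2. *If $q\ge n/100$, then $\kappa(B,1)\approx\min\{m,\,1+r/B+(r^2/B)^{1/3}\}$.*
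3. *If $R\ge\log(2r)$, then $\kappa(B,R)\approx\min\{m,\,1+r/B\}$.*

Theorem 1 combines the rules of Section 4 with the next two impossibility results. The proofs are in the appendix.

**Theorem 2.** *For every $R$, we have $\kappa(B,R)\ge c\min\{m,\,1+r/B\}$.*

**Theorem 3.** *Let $R\ge1$ and $S=\min\{m,\,(r^2/B)^{1/(2R+1)}\}$. Then*
$$\kappa(B,R)\ge c\max\{\sqrt S,\ \epsilon S\}.$$
*This holds even if the coordinator's replies are of unlimited length.*

Thus, once $m$ exceeds a constant depending on $K$, overhead $K$ requires $B\ge c_Kr$ and $R\ge c_K\log(r^2/B)-1$. The communication pattern of Krum, which is one exchange of a quadratic number of inner products, cannot be substantially shortened without adding rounds.

The overhead controls SGD in both directions.

**Corollary 1.** *(a) Let $F$ be $L$-smooth and bounded below, and let its stochastic gradients satisfy (1). SGD with step size $1/L$ and a rule of overhead $\kappa$ satisfies*
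$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x^t)\|^2\le\frac{2L(F(x^0)-\inf F)}{T}+\kappa\epsilon\sigma^2 .$$

*(b) Consider any training method with at most $2^q$ iterations in which server $j$ maintains shard $j$ of the model. Suppose that the servers use $R$ rounds and $B$ bits per link over the whole run. Then, for some quadratic $F$ with identity Hessian and some attack, its output satisfies $\mathbb E\|\nabla F(\hat x)\|^2\ge\kappa_0\epsilon\sigma^2$, where $\kappa_0$ is the larger of the bounds in Theorems 2 and 3.*

## 4 Filter-based Aggregation

All three rules start in the same way.

**Preprocessing with parameter $b\le r$.** Form $3q$ disjoint buckets of $h=\lfloor n/3q\rfloor$ workers and average each bucket. Choose units so that $\sigma^2/h=1$. One unit of squared error is then at most $6\epsilon\sigma^2$.

Let $\mu$ be the marginal median of the $3q$ received averages. Sample $b$ of these averages, $\tilde z_1,\dots,\tilde z_b$, without replacement. In the first round, each server reports its part of every $\|\tilde z_i-\mu\|^2$, rounded to accuracy $1/m$ and capped at $44^2r$. Row $i$ is *long* if these reports sum to more than $43^2r$.

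With $\tau^2=C(1+r/b)$, set $y_i=0$ for long rows and $y_i=(\tilde z_i-\mu)/\tau$ otherwise. Let $Y=[Y_1,\dots,Y_m]$ have rows $y_i$, where $Y_j$ is the block held by server $j$.

Each rule computes weights $w\in[0,1]^b$, starting from all ones, and outputs $\mu+\tau\bar y_w$. Here $\bar y_w$ is the weighted mean, taken to be $0$ if $w=0$. If $b$ is smaller than a suitable constant $b_0$, the rule simply outputs $\mu$.

**The filter.** For vectors $a_1,\dots,a_b$, let
$$S_w(a)=\frac1b\sum_iw_i(a_i-\bar a_w)(a_i-\bar a_w)^\top .$$
We use a version of the standard filter. $\mathrm{Filter}(a,U)$ repeats the following steps while $\|S_w(a)\|>44U$.

1. Take a top unit eigenvector $e$ of $S_w(a)$.
2. Let $\delta_i$ be the squared distance from $\langle e,a_i\rangle$ to the median of all $b$ projections.
3. Multiply each $w_i$ by $1-\delta_i/\max_{l:w_l>0}\delta_l$.

Each pass sets a positive weight to zero, so there are at most $b$ passes.

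A *sketch matrix* has $k$ columns and independent $N(0,1/k)$ entries. Transmitted matrices are rounded entrywise to multiples of $(mr)^{-C}$ and truncated entrywise at $\pm(mr)^C$.

### 4.1 Local Filter

**Definition 2.** In $\mathrm{LocFil}$, each server preprocesses with $b=r$, deciding which rows are long from its own shard alone. It then runs $\mathrm{Filter}(\cdot,1)$ on its own rows.

**Theorem 4.** *Without communication, $\mathrm{LocFil}$ has overhead $Cm$, and $\mu$ has overhead $Cr$.*

### 4.2 One Round

**Definition 3.** $\mathrm{OneFil}(E)$ takes $b=\lfloor r/E\rfloor$ and $k=\lceil C(1+b/E)\log^2(mr)\rceil$. Server $j$ multiplies its rows by its own sketch matrix and sends the result together with the norms. The coordinator zeroes the long rows. It calls shard $j$ *heavy* if the reported norms of the other rows give $\|Y_j\|_F^2>b^2/E$, and *light* otherwise.

The coordinator concatenates the sketches of the light shards, runs $\mathrm{Filter}(\cdot,4)$ on the rows, and returns the normalized weights. The light servers use these weights. The heavy servers are told to use $\mathrm{LocFil}$.

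**Theorem 5.** *For $E=C(1+r/\tilde B+(r^2/\tilde B)^{1/3})$, $\mathrm{OneFil}(E)$ is a $(B,1)$-protocol with overhead $O(E)$.*

### 4.3 Beyond One Round

A filter that restarts a power iteration after each change of weights spends too many rounds. We change the weights during the iteration.

To *clean at level $V$* with a pair of $b\times k$ matrices means to run $\mathrm{Filter}(\cdot,11V)$ on the rows of the first and then on the rows of the second. Let $C_1\ge2$ be the constant of Lemma 7. Put $L_w=\operatorname{diag}(w)-ww^\top/\sum_iw_i$, with $L_0=0$.

**Definition 4.** In its first round, $\mathrm{PowFil}(b,k,R)$ computes $Y\Omega$ and $Y\Omega'$ for two sketch matrices, with the coordinator zeroing the long rows. It cleans at level $2b/k$ and sets $\Lambda=\Lambda_0=2C_1b/k$.

Then, as long as $\Lambda\ge C_1^4$ and at least $\ell=\lceil12\log\Lambda_0/\log\Lambda\rceil$ rounds remain, it runs a *phase*:

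1. Draw fresh sketch matrices and set $Z=[\Omega_1,\Omega_1',\dots,\Omega_{\ell-1},\Omega_{\ell-1}']$. Server $j$ holds the rows $Z_j$ that belong to its shard.
2. For $t=0,\dots,\ell-1$:
   - compute $P=\sum_jY_jZ_j$ by one all-reduce;
   - if $t\ge1$, clean with the $t$th pair of blocks of $P$ at level $V_t=\Lambda_0^3(C_1\Lambda)^{t-1}$;
   - set $Z_j\leftarrow Y_j^\top L_wP/b$ on each server.
3. Set $\Lambda\leftarrow\Lambda^{3/4}$.

**Theorem 6.** *For $b_0\le b\le r$ and $C\log b\le k\le b$, $\mathrm{PowFil}$ uses $O(bk\log^3(mr))$ bits per link and has overhead $C(1+r/b)(b/k)^{53/R}$. Consequently,*
$$\kappa(B,R)\le C\,(1+r/\tilde B)\,(1+r^2/\tilde B)^{53/R}.$$

### 4.4 Time Complexity

A server with $d_j$ coordinates spends $O(nd_j)$ operations on preprocessing and $O(bkd_j\log^2b)$ on the products in $\mathrm{PowFil}$. Its filters act on $b\times k$ matrices and cost $\operatorname{poly}(r)$. With $b=r$ and $k=O(\log r)$, the total over all servers is $O(nd\log^3r)+m\operatorname{poly}(r)$.

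## 5 Discussion

The constants in the exponent of Theorem 1 are not optimized. We do not know the exact exponent for a fixed $R\ge2$, or for $R=1$ when $\epsilon$ is small.

Our workers send their gradients unchanged. Encodings applied by the workers lie outside the model. One example is a random rotation, which can spread the noise over wide shards.

A rotation cannot help when $d=r$, since the class (1) is then rotation invariant and already fills the space. Theorem 3 still holds in that case for $m$ equal shards, with $B$ counting the bits sent by all servers together. In its proof, merge the servers into $s$ groups of at least $d/(2s)$ coordinates each. This changes only constants.

## 6 Related Works

The question comes from the multi-server discussion of Xie et al. (2018). Choudhary et al. (2024) attack filters that are run separately on chunks, and they relate robust aggregation to finding a direction of maximum variance. They do not consider communication between chunks.

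Our results relate to other work as follows.

- **Arbitrary messages over many rounds.** Simchowitz et al. (2018) and Kacham and Woodruff (2023) bound the growth of information about a planted spike under matrix-vector queries and linear measurements, respectively. We follow their round-by-round strategy, but a message may be any function of a shard. Price and Xun (2024) prove a one-shot quadratic bound for mergeable PCA summaries. As in our construction, each of their players sees pure Gaussian noise. None of these bounds concerns robust mean estimation.
- **Communication forced by robustness.** Communication bounds for feature-split data are known for correlations and covariances (Hadar et al., 2019; Tan and Han, 2026). Those targets couple the shards even without faults, whereas the mean does not.
- **Logarithmically many rounds.** Fast filters (Dong et al., 2019; Diakonikolas et al., 2022) use sketched matrix functions and a polylogarithmic number of sequential products. We borrow their sketched scores. Interleaving the filter with the products gives a single logarithm and the full trade-off.

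Transport inequalities were used to compare information quantities by Polyanskiy and Wu (2016). The subset argument in Lemma 4 is known (Lugosi and Mendelson, 2019; Depersin and Lecué, 2022; Diakonikolas et al., 2020), and we include it for completeness.

## 7 Conclusion

Sharding has a price in robustness, and a small amount of communication removes it. About $r$ bits per server suffice with about $\log r$ rounds. With a constant number of rounds, about $r^2$ bits are needed. Up to constants in the exponent, each additional round divides the required number of bits by a constant factor.

## 8 Appendix

Information is measured in nats.

We prove Theorems 2 and 3 in a stronger form, in which the servers receive up to $2^q$ independent batches of $n$ reports. Each of our attacks alters the workers independently with probability at most $\epsilon/200$, and gives up if this would exceed the budget $q$. The probability that it ever gives up is at most $2^q(e/200)^q\le0.03$. We analyze the protocol on the reports produced without giving up, and discard this event at the end.

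### 8.1 The Bound on Bits

**Lemma 1.** *Let $\theta$ be uniform on $\{\pm1\}^p$, and suppose that $I(\theta;Z)\le p/100$. Then any estimate of $\theta$ from $Z$ has an expected fraction of at least $0.4$ of its signs wrong.*

*Proof.* Let $\delta_l$ be the error probability for sign $l$. Independence of the signs and the inequalities of Fano and Pinsker give $I(\theta;Z)\ge\sum_l2(1/2-\delta_l)^2$. Apply Jensen's inequality. ∎

**Proof of Theorem 2.** Let $\alpha=\epsilon/200$. Compare the distribution concentrated at $0$ with the one that equals $\sigma e_1/\sqrt\alpha$ with probability $\alpha$ and $0$ otherwise. By erasing the nonzero gradients, the attacker makes them look the same. Their means differ by $\sigma\sqrt\alpha$, so
$$\kappa(B,R)\ge c. \tag{2}$$

Now let $p=100B$ and $s=\min\{m,\lfloor r/p\rfloor\}$, and assume $s\ge1$. Use $p$ coordinates on each of $s$ servers. Draw independent uniform $\theta_j\in\{\pm1\}^p$. Put $\alpha'=\alpha/(1-\alpha)$ and $\rho^2=p\sigma^2/\alpha'$.

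A correct gradient has independent shards. Shard $j$ equals $\rho\theta_{jl}e_l$ with probability $\alpha'$, where $l$ is uniform, and equals $0$ otherwise. This satisfies (1), and shard $j$ of the mean is $\sigma\sqrt{\alpha'/p}\,\theta_j$. Each worker is Byzantine with probability $\alpha$. It then reports $-\rho\theta_{jl}e_l$ in every shard $j$, with independent uniform indices $l$.

Server $j$ sees each of the vectors $\pm\rho e_l$ with probability $\alpha/p$, whatever $\theta_j$ is. Its input and the $B$ bits it receives therefore carry at most $B=p/100$ nats about $\theta_j$. Apply Lemma 1 to the signs of its output. Each wrong sign costs at least $\alpha'\sigma^2/p$, so the risk is at least $(0.4-0.03)s\alpha'\sigma^2$. Together with (2), this proves the theorem. ∎

### 8.2 An Information Inequality

Let $N\ge p\ge8$ and $0<\alpha\le1/40$. Let $X$ be an $N\times p$ standard Gaussian matrix with rows $X^l$, and let $\theta\in\{\pm1\}^p$ be uniform and independent of $X$. Given both, draw independent bits $u_1,\dots,u_N$ with
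$$\Pr(u_l=1\mid X,\theta)=\alpha\Big(1+\tfrac12\sin\frac{\langle X^l,\theta\rangle}{\sqrt p}\Big). \tag{3}$$
Since the sine is odd, $u$ is i.i.d. Bernoulli($\alpha$) and independent of $\theta$. Put $W=(u,\theta)$.

**Lemma 2.** *For every finitely valued random variable $T$, jointly distributed with $(X,W)$ in any way,*
$$I(W;T)\le290\,\frac Np\,I(W;T\mid X)+\frac8p\big(I(X;T\mid W)+2\big).$$

*Proof.* Let $P_x$ be the law of $W$ given $X=x$.

*Step 1: $P_x$ varies slowly with $x$.* Suppose that $\|x\|,\|x'\|\le3\sqrt N$. Put $\Delta=x-x'$ and $\eta=p/(144N)$.

Fix $\theta$. The two Bernoulli parameters of row $l$ lie in $[\alpha/2,3\alpha/2]$ and differ by at most $\alpha|(\Delta\theta)_l|/(2\sqrt p)$. Their $\chi^2$-divergence is therefore at most $(\Delta\theta)_l^2/p$. The vector $\theta$ is uniform under both $P_x$ and $P_{x'}$. Jensen's inequality, applied conditionally on $\theta$, gives
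$$\mathbb E_{P_x}(P_x/P_{x'})^\eta\le\mathbb E_\theta\exp(\eta\|\Delta\theta\|^2/p).$$

Let $t=\eta/p$, so that $2t\|\Delta\|^2\le1/2$. For a standard Gaussian vector $\xi$,
$$\mathbb E_\theta e^{t\|\Delta\theta\|^2}=\mathbb E_{\xi,\theta}\,e^{\sqrt{2t}\,\xi^\top\Delta\theta}\le\mathbb E_\xi e^{t\|\Delta^\top\xi\|^2}=\det(I-2t\Delta\Delta^\top)^{-1/2}\le e^{2t\|\Delta\|_F^2}.$$

For any law $\nu$, the Donsker–Varadhan inequality now gives
$$\eta\,\mathbb E_\nu\log(P_x/P_{x'})\le \mathrm{KL}(\nu\|P_x)+2\eta\|\Delta\|_F^2/p.$$
Hence
$$\mathrm{KL}(\nu\|P_{x'})\le145\,\frac Np\,\mathrm{KL}(\nu\|P_x)+\frac2p\|x-x'\|_F^2. \tag{4}$$
Without the norm condition we still have $P_x/P_{x'}\le3^N$, and so $\mathrm{KL}(\nu\|P_{x'})\le\mathrm{KL}(\nu\|P_x)+N\log3$.

*Step 2: transport.* Talagrand (1996) showed that any law $\nu$ can be coupled with the standard Gaussian law $\gamma$ at expected squared distance at most $2\mathrm{KL}(\nu\|\gamma)$. Apply this to the law of $X$ given each value of $T$. We obtain a standard Gaussian matrix $X'$, independent of $T$, with
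$$\mathbb E\|X-X'\|_F^2\le2I(X;T).$$

Let $\nu_{X,T}$ be the law of $W$ given $(X,T)$. Conditionally on $T$, the average of $\nu_{X,T}$ is the law of $W$ given $T$, and the average of $P_{X'}$ is the law of $W$. By joint convexity of relative entropy,
$$I(W;T)\le\mathbb E\,\mathrm{KL}(\nu_{X,T}\|P_{X'}).$$
Also, $\mathbb E\,\mathrm{KL}(\nu_{X,T}\|P_X)=I(W;T\mid X)$.

Each of $X$ and $X'$ has norm above $3\sqrt N$ with probability at most $e^{-N/2}$. Since $2e^{-N/2}N\log3\le8/p$, Step 1 yields
$$I(W;T)\le145\,\frac Np\,I(W;T\mid X)+\frac4pI(X;T)+\frac8p.$$
Finally, use $I(X;T)\le I(W;T)+I(X;T\mid W)$ and $4/p\le1/2$. ∎

### 8.3 The Bound on Rounds

Take $s$ servers and let $N=sp$. Draw $u$ with i.i.d. Bernoulli($\alpha$) entries, and independent uniform $\theta_1,\dots,\theta_s\in\{\pm1\}^p$. Now write $W=(u,\theta_1,\dots,\theta_s)$ and $W_j=(u,\theta_j)$.

Given $W$, draw $X_1,\dots,X_s$ independently, so that each pair $(X_j,W_j)$ has the law of Section 8.2. Server $j$ holds $X_j$.

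**Lemma 3.** *Consider a deterministic $R$-round protocol in which each server sends at most $B$ bits, and let $\Pi_R$ be all the messages sent by the servers. Then, for every $j$,*
$$I(\theta_j;X_j,\Pi_R)\le(315s^2)^RB/N.$$

*Proof.* Let $M^t=(M_j^t)_j$ be the servers' messages in round $t$. Put $\Pi_t=(M^1,\dots,M^t)$ and $I_t=I(W;\Pi_t)$. The replies are functions of the transcript, so $M_j^{t+1}$ is a function of $(X_j,\Pi_t)$.

Each value of $\Pi_t$ corresponds to a product set of inputs. Hence, given $(W,\Pi_t)$, the $X_j$ are independent, and the law of $X_j$ depends only on $(W_j,\Pi_t)$. This has three consequences.

First, writing $M_{-j}^t$ for the messages of the other servers,
$$I(W;M^t\mid X_j,\Pi_{t-1})\le I(W,X_j;M^t_{-j}\mid\Pi_{t-1})=I(W;M_{-j}^t\mid\Pi_{t-1})\le I_t-I_{t-1}.$$
Summing over rounds gives
$$I(W_j;\Pi_t\mid X_j)\le I_t. \tag{5}$$

Second, let $T_j=(\Pi_t,M_j^{t+1})$. Given $W$ and the past, the other servers' messages carry no information about $X_j$. The chain rule therefore gives
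$$I(X_j;T_j\mid W_j)\le I(X_j;T_j\mid W)\le B.$$
By (5), we also have $I(W_j;T_j\mid X_j)\le I_t$.

Third, the new messages are conditionally independent given $(W,\Pi_t)$, so
$$I_{t+1}-I_t\le\sum_jI(W_j;M_j^{t+1}\mid\Pi_t)\le\sum_jI(W_j;T_j).$$

Applying Lemma 2 to each $T_j$, we get
$$I_{t+1}\le I_t+s\big(290sI_t+8(B+2)/p\big)\le291s^2I_t+24s^2B/N.$$
By induction, $I_R\le(315s^2)^RB/N$. Since $\theta_j$ is independent of $X_j$, (5) gives $I(\theta_j;X_j,\Pi_R)=I(\theta_j;\Pi_R\mid X_j)\le I_R$. ∎

**Proof of Theorem 3.** By (2), we may assume that $S$ exceeds any given constant. Put $s=\lfloor S/60\rfloor$ and $p=\lfloor r/s\rfloor$. Then $p\ge8$ and $r/2\le N\le r$, and
$$(315s^2)^RB/N\le p/100. \tag{6}$$
For a large constant $C_0$, set
$$\epsilon'=\epsilon/4000,\qquad\alpha=\max\{\epsilon',\,C_0/\sqrt s\}\le1/40,\qquad a=\epsilon'/\alpha\le1.$$

*The instance.* Let $X^l\in\mathbb R^N$ now denote row $l$ of $[X_1,\dots,X_s]$. All other coordinates are zero. Each worker independently reports $0$ with probability $1-a$. Otherwise it reports $\rho X^l$ for a uniform $l$, where $\rho$ is fixed below. It is Byzantine if it reports a row with $u_l=1$.

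The correct distribution $D$ is the law of a report conditioned on not being Byzantine. Equivalently, the attacker overwrites each of $n$ samples from $D$ with probability $a\hat\alpha$, where $\hat\alpha$ is the fraction of ones in $u$.

The servers can generate these reports from the $X_j$ and shared randomness. Fix all randomness other than $(X,W)$, and estimate $\theta=(\theta_1,\dots,\theta_s)$ by the signs of $-\hat g$. By (6) and Lemmas 1 and 3, the fraction $\phi$ of wrong signs has expectation at least $0.4$.

*The instance is admissible.* By (3) and Bayes' rule, given $W$, a block of a row with $u_l=0$ has density
$$1-\frac{\alpha}{2(1-\alpha)}\sin\frac{\langle x,\theta_j\rangle}{\sqrt p}$$
with respect to the Gaussian law. A standard Gaussian $\xi$ has $\mathbb E[\xi\sin\xi]=e^{-1/2}$. The row therefore has mean
$$\bar x=-\lambda\theta/\sqrt p,\qquad\lambda=\frac{\alpha}{2\sqrt e\,(1-\alpha)}\in[0.3\alpha,\alpha],\qquad\|\bar x\|^2=\lambda^2s.$$

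Rotate each block so that $\theta_j$ lies along the first axis. The centered rows then have independent, uniformly subgaussian entries. A matrix of size at most $N\times N$ with such entries has norm at most $C_2\sqrt N$ with probability $0.98$ (Vershynin, 2018, Theorem 4.4.5). The constant $C_2$ does not depend on $C_0$.

By Markov's inequality, $\hat\alpha\le20\alpha\le1/2$ with probability at least $0.95$, and then $a\hat\alpha\le\epsilon/200$. Let $\mathcal G$ be the event that these two bounds hold and that the attacker never gives up. Then $\Pr(\mathcal G)\ge0.9$.

On $\mathcal G$, the distribution $D$ puts mass $a'\in[a/2,a]$ uniformly on the scaled rows with $u_l=0$, and the rest at $0$. Its mean is $g=a'\rho(\bar x+\zeta)$ with $\|\zeta\|^2\le2C_2^2$. There are two cases for its covariance.

- If $a=1$, the covariance has norm at most $2C_2^2\rho^2$.
- If $a<1$, then $\|\bar x\|\le C_0$, and the second moment matrix has norm at most $a\rho^2(4C_2^2+2C_0^2)$.

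So $D$ satisfies (1) if we take $\rho^2=\sigma^2/\big(a(4C_2^2+2C_0^2)\big)$. The trace bound holds because $N\le r$.

*The error.* The wrong signs give $\|\hat g-a'\rho\bar x\|^2\ge(a'\rho\lambda)^2s\phi$. On $\mathcal G$ we therefore have
$$\|\hat g-g\|^2\ge a^2\rho^2\big(\lambda^2s\phi/8-2C_2^2\big).$$
Moreover, $\mathbb E[\phi1_{\mathcal G}]\ge0.3$ and $\lambda^2s\ge0.09C_0^2$. For $C_0$ large enough, the worst-case risk is at least $ca^2\rho^2\alpha^2s\ge c'\epsilon\sigma^2\alpha s$. Since $\alpha s\ge c\max\{\sqrt S,\epsilon S\}$, the theorem follows. ∎

**Proof of Corollary 1.** For (a), smoothness gives
$$F(x^{t+1})\le F(x^t)-\tfrac1{2L}\|\nabla F(x^t)\|^2+\tfrac1{2L}\|\hat g^t-\nabla F(x^t)\|^2.$$
Take expectations and sum over $t$.

For (b), take the loss $\frac12\|x\|^2+\langle v,x\rangle$, with $v$ drawn from the hard distribution. Every worker adds $x$ to its report from the constructions above. Server $j$ already knows its shard of $x$, so each iteration only gives it one more batch. Finally, $\nabla F(\hat x)=\hat x+g$, so $-\hat x$ is an estimate of $g$ to which the lower bounds apply. ∎

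### 8.4 Preprocessing and the Local Filter

Put $g_*=(g-\mu)/\tau$.

**Lemma 4.** *We have $\mathbb E\|\mu-g\|^2\le6r$. If $b\ge b_0$, then $\mathbb E\|\mu-g\|^4\le Cr^2$, and the following holds with probability $1-Ce^{-cb}$. All rows satisfy $\|y_i\|^2,\|y_i-g_*\|^2\le b$, and there is a set $G$ of at least $0.6b$ rows, none of them long, such that*
$$\frac1b\sum_{i\in G}(y_i-g_*)(y_i-g_*)^\top\preceq I.$$

*Proof.* The uncorrupted bucket averages $z_i$ are i.i.d., with covariance at most $I$ and trace at most $r$. Let $\sigma_l^2$ be the variance of coordinate $l$.

*The median.* At least $q/2$ of the $3q$ values $z_{il}$ are at least as far from $g_l$ as $\mu_l$ is. This gives the second moment bound. By Chebyshev's inequality and a union bound, it also gives
$$\Pr(|\mu_l-g_l|>t\sigma_l)\le(8/t)^q.$$
Hence $\mu_l-g_l$ has $L^{q/2}$ norm at most $16\sigma_l$. Since $q\ge b_0\ge8$, Minkowski's inequality bounds the $L^{q/2}$ norm of $\|\mu-g\|$ by $16\sqrt r$. This proves the fourth moment bound. It also shows that $\|\mu-g\|\le32\sqrt r$ except with probability $2^{-q/2}$.

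*A subset with bounded second moment.* For the sampled buckets, let $x_i=z_i-g$. Put $\psi(t)=\min\{|t|,1\}$ and $D=C\sqrt{1+r/b}$, and define
$$\Psi=\sup_{\|e\|\le1}\frac1b\sum_i\psi(\langle e,x_i\rangle/D).$$
Symmetrization and contraction give $\mathbb E\Psi\le(1+2\sqrt{r/b})/D$. By bounded differences, $\Psi\le0.003$ with probability $1-e^{-cb}$.

Let $Q\succeq0$ have trace one, and let $\xi\sim N(0,Q)$. Then
$$\frac1b\sum_i\mathbb E_\xi\psi(\langle\xi,x_i\rangle/D)\le\mathbb E(1+\|\xi\|)\,\Psi\le0.006.$$
The $i$th expectation is at least $1/2$ whenever $x_i^\top Qx_i>D^2$. So there are at most $0.012b$ such indices.

By the minimax theorem, some $w\in[0,1]^b$ with $\sum_iw_i\ge0.988b$ satisfies $\frac1b\sum_iw_ix_ix_i^\top\preceq D^2I$. Keep the indices with $w_i\ge1/2$. This discards at most $0.024b$ indices and gives the bound $2D^2I$ for the rest.

*The set $G$.* Discard also the altered buckets and those with $\|x_i\|>10\sqrt r$. By Hoeffding's inequality, there are at most $0.35b$ and $0.02b$ of these, except with probability $Ce^{-cb}$. The remaining set $G$ lies within $42\sqrt r$ of $\mu$, so it has no long row.

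Every row satisfies $\tau\|y_i\|\le44\sqrt r$ and $\tau\|y_i-g_*\|\le76\sqrt r$. It suffices to take $\tau^2\ge\max\{2D^2,76^2r/b\}$. ∎

Call $w$ *safe* if $\sum_{i\in G}(1-w_i)\le\sum_{i\notin G}(1-w_i)$. Safe weights have mass at least $0.2b$ on $G$.

**Lemma 5.** *Suppose that $\frac1b\sum_{i\in G}(a_i-a_*)(a_i-a_*)^\top\preceq UI$.*

1. *Every safe $w$ satisfies $\|\bar a_w-a_*\|^2\le10(\|S_w(a)\|+U)$.*
2. *Started from safe weights, $\mathrm{Filter}(a,U)$ ends with safe weights satisfying $\frac1b\sum_iw_i(a_i-a_*)(a_i-a_*)^\top\preceq500UI$.*

*Proof.* For a unit vector $e$, sum the inequality
$$\langle e,\bar a_w-a_*\rangle^2\le2\langle e,a_i-\bar a_w\rangle^2+2\langle e,a_i-a_*\rangle^2$$
over $G$ with weights $w_i$. This gives part 1.

In a pass of the filter, at least $0.1b$ projections from $G$ are at least as far from $\langle e,a_*\rangle$ as the median is. So the median is within $\sqrt{10U}$ of $\langle e,a_*\rangle$, and $\sum_{G}\delta_i\le22Ub$. On the other hand, $\sum_iw_i\delta_i\ge b\|S_w(a)\|>44Ub$. The pass therefore removes more weight outside $G$ than inside, and safety is preserved.

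At termination, part 1 bounds the second moment about $a_*$ by $44U+450U$. ∎

**Proof of Theorem 4.** The claim for $\mu$ is in Lemma 4, and it also covers the case $r<b_0$.

Otherwise, the set $G$ of Lemma 4 with $b=r$ works for all shards at once. On that event, Lemma 5 gives squared error at most $C$ on every shard. In all cases, the output of each server is within $44\sqrt r$ of its shard of $\mu$.

By the fourth moment bound and the Cauchy–Schwarz inequality, any set of at most $E$ servers therefore has expected total squared error at most $CE$. This holds even if the set depends on the data. Take $E=m$. ∎

In the next two proofs, the weighted output is always within $O(\sqrt r)$ of $\mu$. By Lemma 4, a failure event of probability $O(b^{-2})$ therefore adds only $O(r/b)$ to the risk.

### 8.5 One Round

**Proof of Theorem 5.** If $b<b_0$, then $r=O(E)$ and $\mu$ suffices. Otherwise the number of bits is
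$$O(bk\log(mr))=O\big((r/E+r^2/E^3)\log^3(mr)\big),$$
which is at most $B$ by the choice of $E$.

The reported values of $\|Y_j\|_F^2$ sum to at most $b^2$. So at most $E$ shards are heavy, and by the preceding proof they contribute $O(E)$ to the risk.

Let $K=\frac1b\sum_{j\text{ light}}Y_jY_j^\top$, and let $\hat K$ be the corresponding matrix for the concatenated sketches. Before rounding, $\hat K$ is a sum of at most $mk$ independent terms $\xi\xi^\top$ with $\xi$ Gaussian, and $\mathbb E\hat K=K$. A light shard has $\|Y_j\|_F^2\le b^2/E+b$, so
$$\mathbb E\|\xi\|^2\le\frac{1+b/E}{k}\le\frac1{C\log^2(mr)}.$$

Replace by zero every term with $\|\xi\|^2>c/\log(mr)$. For $C$ large, Gaussian tails show that no term is replaced, except with probability $O(b^{-2})$, and that the mean of the sum moves by at most $1/4$ in norm.

Apply the matrix Bernstein inequality (Tropp, 2012) after conjugating by $(K+I)^{-1/2}$. Both the norms of the terms and the variance parameter are at most $c/\log(mr)$. With probability $1-O(b^{-2})$, we obtain
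$$\big\|(K+I)^{-1/2}(\hat K-K)(K+I)^{-1/2}\big\|\le\tfrac12 .$$
Allowing for rounding, $\hat K\preceq2K+2I$ and $K\preceq2\hat K+2I$.

For rows with normalized Gram matrix $K$, we have $\|S_w\|=\|L_w^{1/2}KL_w^{1/2}\|$, and $0\preceq L_w\preceq I$. So the sketched rows satisfy the hypothesis of Lemma 5 with $U=4$, taking $a_*$ to be their mean over $G$.

The filter thus returns safe weights. For these weights, the true light rows satisfy $\|S_w\|\le2\cdot176+2$. By Lemma 5(1), the light shards have total squared error $O(\tau^2)=O(E)$. Rounding the normalized weights adds $O(1)$. ∎

### 8.6 Beyond One Round

Define $\|M\|_{(k)}^2=\|M\|^2+\|M\|_F^2/k$.

**Lemma 6.** *Let $M$ be a fixed matrix with $b$ rows, and let $\Omega$ be a sketch matrix. With probability $1-Cbe^{-ck}$:*

1. *$\|M\Omega\|\le2\|M\|+\|M\|_F/\sqrt k$.*
2. *Every row $x^\top$ of $M$ satisfies $\|x\|^2\le2\|x^\top\Omega\|^2$.*
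3. *Every $x$ with $\|x\|\le1$ satisfies $\|x^\top M\|\le2\|x^\top M\Omega\|+22\|M\|_F/\sqrt k$.*

*Proof.* Part 1 follows from Gaussian concentration and the Chevet–Gordon bound $\mathbb E\|M\Omega\|\le\|M\|+\|M\|_F/\sqrt k$. Part 2 is a $\chi^2$ tail bound.

For part 3, write $M=M_1+M_2$, where $M_1$ consists of the top $\lfloor k/16\rfloor$ singular directions. Then $\|M_2\|\le4\|M\|_F/\sqrt k$, and part 1 gives $\|M_2\Omega\|\le9\|M\|_F/\sqrt k$. On the row space of $M_1$, the smallest singular value of $\Omega$ is at least $1/2$, except with probability $e^{-k/32}$. Hence
$$\|x^\top M\|\le2\|x^\top M\Omega\|+2\|M_2\Omega\|+\|M_2\|,$$
which is the claim. ∎

Work on the event of Lemma 4. Let $\bar Y_w$ have rows $\sqrt{w_i/b}\,(y_i-g_*)$, and let $\bar Y_G$ be this matrix for the indicator of $G$. Then $\|\bar Y_G\|\le1$ and $\|\bar Y_G\|_F^2\le b$.

Put $\Sigma_w=S_w(y)=Y^\top L_wY/b$. Since
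$$e^\top\Sigma_we=\min_t\frac1b\sum_iw_i(\langle e,y_i\rangle-t)^2,$$
the matrix $\Sigma_w$ decreases when $w$ decreases, and $\Sigma_w\preceq\bar Y_w^\top\bar Y_w$.

**Lemma 7.** *Fix safe weights and a matrix $A$ with $\|\bar Y_GA\|_{(k)}^2\le V$, where $V\ge1$. Draw independent sketch matrices $\Omega,\Omega'$. Clean at level $V$ using approximations of $YA\Omega$ and $YA\Omega'$ with error at most $1$ in each row, the first of which does not depend on $\Omega'$. With probability $1-Cbe^{-ck}$, the resulting weights $w''$ are safe and*
$$\|\bar Y_{w''}A\|_{(k)}^2\le C_1V.$$

*Proof.* By Lemma 6(1), both sets of rows satisfy the hypothesis of Lemma 5, since $(\sqrt{5V}+1)^2\le11V$. The centers are the corresponding sketches of $A^\top g_*$.

Let $w'$ be the weights after the first filter. Then $w'$ and $w''$ are safe, and
$$\|\bar Y_{w'}A\Omega\|^2\le CV,\qquad\|\bar Y_{w''}A\Omega'\|^2\le CV.$$
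Apply Lemma 6(2) to the unweighted rows. Since $\Omega$ has $k$ columns,
$$\|\bar Y_{w''}A\|_F^2\le\|\bar Y_{w'}A\|_F^2\le2\|\bar Y_{w'}A\Omega\|_F^2\le2CkV.$$

The matrix $M=\bar Y_{w'}A$ is independent of $\Omega'$, and $\bar Y_{w''}A=DM$ for a diagonal contraction $D$. Lemma 6(3) gives $\|DM\|\le2\sqrt{CV}+22\sqrt{2CV}$. ∎

The next lemma lets the weights change during a power iteration.

**Lemma 8.** *If $S_0\succeq S_1\succeq\dots\succeq S_{\ell-1}\succeq0$, then $\|S_{\ell-1}\cdots S_0\|\ge\|S_{\ell-1}\|^\ell$.*

*Proof.* Let $\lambda=\|S_{\ell-1}\|$, and assume $\lambda>0$. Suppose that $S\succeq0$, $x\ne0$ and $x^\top Sx\ge\lambda\|x\|^2$. The sequence $x^\top S^tx$ is log-convex in $t$. So $x'=Sx$ satisfies
$$\|x'\|\ge\lambda\|x\|,\qquad x'^\top Sx'\ge\lambda\|x'\|^2.$$
The second inequality remains true when $S$ is replaced by a larger matrix.

Start from a top unit eigenvector of $S_{\ell-1}$ and apply $S_{\ell-1},\dots,S_0$ in turn. This gives $\|S_0\cdots S_{\ell-1}\|\ge\lambda^\ell$. Now transpose. ∎

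**Proof of Theorem 6.** We show that, between phases, the weights are safe and $\|\Sigma_w\|\le\Lambda$. After the first round this follows from Lemma 7 with $A=I$, because $\|\bar Y_G\|_{(k)}^2\le2b/k$.

*One phase.* Let $S_t$ be the value of $\Sigma_w$ at the end of step $t$. Put $A_0=I$ and $A_{t+1}=S_tA_t$. Up to rounding, the pair used at step $t$ is $YA_t\Omega_t,\ YA_t\Omega_t'$.

Columns are propagated and rounded separately. The earlier weights, and hence $A_t$, therefore depend only on earlier pairs, as Lemma 7 requires.

Since $A_1=S_0$ has rank at most $b$,
$$\|A_1\|_{(k)}^2\le(1+b/k)\Lambda^2\le V_1.$$
Suppose that $\|A_t\|_{(k)}^2\le V_t$. Then $\|\bar Y_GA_t\|_{(k)}^2\le V_t$. Lemma 7 and the inequality $S_t^2\preceq\Lambda\bar Y_w^\top\bar Y_w$ give
$$\|A_{t+1}\|_{(k)}^2\le\Lambda\|\bar Y_wA_t\|_{(k)}^2\le C_1\Lambda V_t=V_{t+1}.$$
By Lemma 8, $\|S_{\ell-1}\|^{2\ell}\le\Lambda_0^3(C_1\Lambda)^{\ell-1}$. The choice of $\ell$ and the condition $\Lambda\ge C_1^4$ then give
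$$\|S_{\ell-1}\|\le\Lambda_0^{3/(2\ell)}C_1^{1/2}\Lambda^{1/2}\le\Lambda^{1/8}\Lambda^{1/8}\Lambda^{1/2}=\Lambda^{3/4}.$$

*Rounding.* We have $\|Y\|_F\le b$ and $\|L_w\|\le1$. An error of Frobenius norm $\delta$ in $P$ therefore adds an error of at most $\delta$ to $Z$. The remaining steps of the phase amplify it by at most $\Lambda^\ell\le\Lambda_0^{13}=b^{O(1)}$. So the stated precision keeps every row error below $1$.

At the start of a phase, both $\sum_j\|Y_jZ_j\|_F^2$ and $\|YZ\|_F^2$ have expectation at most $2\ell b^2$. By Markov's inequality and the same amplification bound, all entries are $b^{O(1)}$ except with probability $b^{-3}$. In that case nothing is truncated. The same holds in the first round for the rows that are not long.

*Rounds.* Phase $i=0,1,\dots$ starts with $\Lambda=\Lambda_0^{(3/4)^i}$ and takes $\lceil12(4/3)^i\rceil$ rounds. The first round and phases $0,\dots,i$ together take at most $53(4/3)^i$ rounds. So if phase $i$ does not fit, then $(3/4)^i<53/R$. The final value of $\Lambda$ is therefore at most $\max\{C_1^4,\Lambda_0^{53/R}\}$.

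Phases stop once $\Lambda<C_1^4$, so only $O(\log b)$ rounds are ever used. Each carries $O(bk\log b)$ numbers of $O(\log(mr))$ bits. Since $k\ge C\log b$, the total failure probability is $O(b^{-2})$.

*Error.* By Lemma 5(1), the squared error on success is at most $10\tau^2(\Lambda+1)$. This gives overhead $C(1+r/b)(b/k)^{53/R}$.

*Choice of parameters.* Let $B'=c\tilde B$ and $b=\min\{r,\lfloor B'\rfloor\}$. If $b<b_0$, then $\mu$ has overhead $Cr=O(1+r/\tilde B)$. Otherwise take
$$k=\min\{b,\ \lceil C\log b\rceil\lceil B'/b\rceil\}.$$
The protocol then uses at most $B$ bits per link, and $b/k\le1+r^2/B'$. ∎

**Proof of Theorem 1.** The general lower bound follows from Theorems 2 and 3, because $2(2R+1)\le6R$. The general upper bound follows from Theorems 4 and 6.

Part 1 follows from Theorem 4 and from Theorem 2 with $B=1$. Part 2 follows from Theorems 2–5, using the term $\epsilon S$ in Theorem 3.

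In part 3, the lower bound is Theorem 2, and the bound $Cm$ is Theorem 4. If $\tilde B\ge1$, the factor $(1+r^2/\tilde B)^{53/R}$ in Theorem 6 is bounded by a constant. If $\tilde B<1$, use the bound $Cr$ from Theorem 4. ∎
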